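# Universal Designs for Invariant Causal Discovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data for causal discovery often come from environments that share their structural equations and differ in their noise. Differentiable Invariant Causal Discovery (DICD) exploits this by minimizing the reconstruction loss over stable graphs, whose regression functions agree across environments. Its known guarantee covers linear Gaussian models in which each non-source noise variance is changed alone by some pair of environments. We ask which families of environments make DICD correct for all mechanisms and all units of measurement. For nonlinear Gaussian additive noise models, the single-node condition is both necessary and sufficient. Sufficiency needs neither smoothness nor faithfulness and extends to non-Gaussian noise. Necessity comes from smooth models with an exactly stable reversed edge. For linear models, the exact condition is instead that the variance vectors span $\mathbb R^d$. For nonlinear models on a given graph, the least number of environments is the number of nodes on a longest directed path.

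## 1 Introduction

Causal discovery seeks the directed acyclic graph (DAG) that generated a set of variables. Differentiable methods such as NOTEARS [2] minimize a least-squares reconstruction loss, whose minimizer depends on the units of the variables [3]. Wang et al. [1] proposed DICD, which admits only graphs whose fitted functions are optimal in every environment.

They prove that DICD recovers a linear Gaussian model if every non-source node is *isolated*, meaning that two environments differ in its noise variance and in no other. They regard this condition as restrictive, argue informally that it can be dropped, and leave its relaxation to future work. Their nonlinear method has no recovery guarantee.

An experimenter must choose the environments without knowing the mechanisms. We therefore ask: **which environments guarantee that the best stable graph is the causal graph, whatever the mechanisms are?**

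Consider $X_1=z_1$ and $X_2=q(X_1)+z_2$ with Gaussian noise. We show that the two variance vectors $(1,1)$ and $(1,2)$ suffice for every square-integrable $q$. Now take any finite number of environments in which the variances of $z_1$ are pairwise distinct. Then there are a smooth, compactly supported $q$ and a $\delta>0$ such that

$$\mathbb E_e[X_1\mid X_2]=\delta\tanh(\delta X_2)\qquad\text{in every environment }e .$$

The reversed edge is exactly stable, and DICD selects it when $X_1$ is measured in small enough units.

The contributions are:

- We prove that DICD recovers nonlinear additive noise models with arbitrary measurable mechanisms, under an explicit condition on the noise alone. The acyclicity constraint is then redundant.
- We prove that isolation cannot be weakened for nonlinear models, and we find the exact condition for linear models.
- We determine the least number of environments in each case of Table 1.

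**Table 1.** Environments that work for all mechanisms and units (Gaussian noise, $d\ge2$ nodes).

| | Linear | Nonlinear |
|---|---|---|
| Exact condition, all DAGs | variance vectors span $\mathbb R^d$ | every node is isolated |
| Least number, all DAGs | $d$ | $d+1$ |
| Least number, a given directed path | $2$ | $d$ |
| Least number, a given DAG | at most its height | exactly its height |

## 2 Preliminary

**Assumptions.** Let $G$ be a DAG on $[d]=\{1,\dots,d\}$. Write $Pa(j)$ for the parents of $j$ and $An(j)$ for its ancestors, excluding $j$. A *source* is a node without parents. In each environment $e$ of a finite set $\mathcal E$, the data follow the structural equation model (SEM)

$$X_j=F_j(X_{Pa(j)})+z_j^e,\qquad j\in[d]. \tag{1}$$

The $F_j$ are Borel functions that do not depend on $e$. The noises are independent and centered, with bounded, strictly positive densities $\nu_j^e$. All $X_j$ have finite variance. The law of $X$ then has a positive density, so we identify functions that agree Lebesgue almost everywhere (a.e.).

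Let $\mathbf 1_k$ be the $k$-th unit vector. A function $g$ *ignores* $x_k$ if, for every $t$, we have $g(x+t\mathbf 1_k)=g(x)$ a.e. Let $\mathrm{In}(g)$ be the set of coordinates that $g$ does not ignore. By Fubini's theorem, $g$ is a.e. a function of these coordinates. We take $G$ to be the graph with $Pa(j)=\mathrm{In}(F_j)$.

**The DICD program.** A function $g$ is a *stable predictor* of $X_i$ if $i\notin S=\mathrm{In}(g)$ and

$$\mathbb E_e[X_i\mid X_S]=g(X)\qquad\text{for all }e\in\mathcal E .$$

For $f=(f_1,\dots,f_d)$, let $\mathcal G(f)$ have the edges $k\to i$ with $k\in\mathrm{In}(f_i)$. At the population level, with squared loss and an unrestricted function class, the program of [1, Section 3.1] is

$$\min_f\ \sum_{e\in\mathcal E}\sum_{i=1}^d\mathbb E_e\big(X_i-f_i(X)\big)^2\quad\text{s.t. each }f_i\text{ is a stable predictor of }X_i,\ \ \mathcal G(f)\text{ is acyclic}. \tag{2}$$

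For linear Gaussian models, this is the linear version analyzed in [1]. Each graph carries at most one feasible $f$, and $G$ carries $F=(F_1,\dots,F_d)$. We say that DICD *succeeds* if $F$ is the unique minimizer.

**Task formulation.** A *design* is a finite family $(v^e)_{e\in\mathcal E}$ of vectors in $(0,\infty)^d$. A model *follows* the design if $z_j^e\sim\mathcal N(0,c_j^2v_j^e)$ for some constants $c_j>0$. These constants are the units of measurement, which the guarantee in [1] also leaves free.

**Definition 2.1.** A design is *universal* for a class of models if DICD succeeds on every model in the class that follows it. A design *isolates* $j$ if two of its vectors differ in coordinate $j$ and in no other.

## 3 Methodology

We develop two tools. The first rules out stable reversed edges, and the second constructs them.

### 3.1 Regression functions that survive added noise

A real random variable is *non-lattice* if it is not concentrated on a set $\alpha+\beta\mathbb Z$.

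**Theorem 3.1.** *Let $U$ be an integrable random variable. Let $W$ and $Y$ be random vectors, $W$ possibly empty, with an a.e. positive joint density $p(w)p(y\mid w)$ such that $p(y\mid w)$ is bounded. Let $\eta$ be independent of $(U,W,Y)$, with independent coordinates that are symmetric about $0$. Suppose that one Borel function $g$ satisfies*

$$\mathbb E[U\mid W,Y]=g(W,Y)\quad\text{and}\quad \mathbb E[U\mid W,Y+\eta]=g(W,Y+\eta).$$

*Then $g$ ignores every $y_j$ for which $\eta_j$ is non-lattice.*

*Proof.* Independence gives $\mathbb E[U\mid W,Y,\eta]=g(W,Y)$. Hence, for bounded Borel $\psi$,

$$\mathbb E[g(W,Y+\eta)\psi(W,Y+\eta)]=\mathbb E[U\psi(W,Y+\eta)]=\mathbb E[g(W,Y)\psi(W,Y+\eta)].$$

Take $\psi(w,y)=p(y\mid w)\tanh g(w,y)$. Let $\mu$ be the law of $\eta$, write $g_0=g(w,y)$ and $g_1=g(w,y+h)$, and define

$$dQ=p(w)\,p(y\mid w)\,p(y+h\mid w)\,dw\,dy\,\mu(dh).$$

The identity becomes $\int(g_1-g_0)\tanh g_1\,dQ=0$, and this integral converges absolutely.

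Since $\mu$ is symmetric, the map $(w,y,h)\mapsto(w,y+h,-h)$ preserves $Q$. It also exchanges $g_0$ and $g_1$. Adding the identity to its image gives

$$\int(g_1-g_0)(\tanh g_1-\tanh g_0)\,dQ=0 .$$

The integrand is positive unless $g_0=g_1$. Therefore the set

$$H=\{h:\ g(w,y+h)=g(w,y)\text{ for a.e. }(w,y)\}$$

has $\mu(H)=1$.

The set $H$ is a group. It is closed, because translates of $\tanh g$ vary continuously in $L^1_{\rm loc}$. So it contains the support of $\mu$, which is the product of the supports of the $\eta_k$. It follows that $\{t:t\mathbf 1_j\in H\}$ is a closed subgroup of $\mathbb R$ containing all differences of support points of $\eta_j$. If $\eta_j$ is non-lattice, this subgroup is $\mathbb R$. ∎

### 3.2 Stable reversed edges

**Theorem 3.2.** *Let $s_1,\dots,s_m>0$ be distinct, let $t_1,\dots,t_m>0$, and let $b_1,\dots,b_m\ne0$. There are a non-constant $q\in C_c^\infty(\mathbb R)$ and a $\delta>0$ with the following property. For every $e\in[m]$, if $L\sim\mathcal N(0,s_e)$ and $Z\sim\mathcal N(0,t_e)$ are independent and $Y=q(L)+Z$, then*

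$$\mathbb E\,Y=0\qquad\text{and}\qquad \mathbb E[b_eL\mid Y]=\delta\tanh(\delta Y).$$

The proof prescribes, in each environment, the law of $q(L)$ and the mean of $L$ given $q(L)$. The next lemma realizes all these prescriptions with one smooth function. "Piecewise smooth" means smooth up to the endpoints on each of finitely many intervals.

**Lemma 3.3.** *Let $\rho:\mathbb R\to\mathbb R^N$ have linearly independent Schwartz coordinates, let $\bar\rho=\int\rho$, and let $0<\theta<1$. There is a $\gamma>0$ such that the following holds. Suppose that*

- *$r:[0,1]\to\mathbb R^N$ is piecewise smooth, $\int_0^1r=\bar\rho$, and $\sup|r-\bar\rho|\le\gamma$;*
- *$\Psi:[0,1]\to\mathbb R$ is smooth and vanishes near $\{0\}\cup[\theta,1]$ and near the break points of $r$.*

*Then some $q\in C_c^\infty(\mathbb R)$ satisfies, for all bounded Borel $\psi$,*

$$\int_{\mathbb R}\psi(q(x))\,\rho(x)\,dx=\int_0^1\psi(\Psi(u))\,r(u)\,du. \tag{3}$$

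*Proof.* Let $K=\sup|\rho|$, let $\lambda>0$ be the least eigenvalue of $\int\rho\rho^\top$, and set $\gamma=(1-\theta)\lambda/(4K)$. For $x=(x_l)$ in the box $B=\prod_{-n^2\le l<n^2}[l/n,(l+1)/n]$, define the Riemann sums

$$R(x)=\frac1n\sum_l\rho(x_l),\qquad M(x)=\frac1n\sum_l\rho(x_l)\rho(x_l)^\top .$$

As $n\to\infty$, they converge to the corresponding integrals, uniformly over $x\in B$. Fix $n$ such that $|R-\bar\rho|\le\gamma$ and $M\succeq(\lambda/2)I$ on $B$. Solve the system

$$x_l'(u)=\frac1n\Big[1+\rho(x_l)^\top M(x)^{-1}\big(r(u)-R(x)\big)\Big],\qquad x_l(0)=l/n .$$

Its right side is smooth in $x$ near $B$ and piecewise smooth in $u$. While $x\in B$, the second term in the bracket has modulus at most $4K\gamma/\lambda=1-\theta$. Hence $\theta\le nx_l'\le2-\theta$.

Since $\theta(2-\theta)<1$, the solution exists and stays in $B$ for $0\le u\le\theta$, and the intervals $x_l([0,\theta])$ are disjoint. By construction,

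$$\sum_l\rho(x_l(u))\,x_l'(u)=R+MM^{-1}(r-R)=r(u). \tag{4}$$

Put $q=\Psi\circ x_l^{-1}$ on $x_l([0,\theta])$ and $q=0$ elsewhere. Away from the break points, each $x_l$ is smooth with positive derivative. Near those points and near $0$ and $\theta$, the function $\Psi$ vanishes. Thus $q\in C_c^\infty(\mathbb R)$.

If $\psi(0)=0$, then (3) follows from (4) by a change of variables. For constant $\psi$, it follows from $\int r=\bar\rho$. Linearity gives the general case. ∎

*Proof of Theorem 3.2.* Let $\phi_s$ be the $\mathcal N(0,s)$ density, and set

$$\rho(x)=\big(\phi_{s_e}(x),\ b_ex\,\phi_{s_e}(x)\big)_{e\in[m]}\in\mathbb R^{2m}.$$

These coordinates are linearly independent: separate even and odd parts and compare decay rates. Also $\bar\rho=(1,0)_{e\in[m]}$.

*Step 1: the values of $q(L)$.* For $\xi\in\{\pm1\}^m$, write $\langle t,\xi\rangle=\sum_et_e\xi_e$. Choose distinct points $\tau_\xi\in(0,1/2)$. Choose a smooth, odd, $1$-periodic function $\kappa$ that equals $-\langle t,\xi\rangle$ near $\tau_\xi$ for each $\xi$.

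Split $[0,1]$ into $2^m$ equal intervals labeled by $\xi$. On the interval labeled $\xi$, let $\tau$ run affinely through $[\tau_\xi,\tau_\xi+1]$. Under Lebesgue measure, $(\xi,\tau)$ is uniform on $\{\pm1\}^m\times\mathbb R/\mathbb Z$. Define

$$\Psi=\delta\big(\langle t,\xi\rangle+\kappa(\tau)\big).$$

This function vanishes near both ends of each interval, so it is smooth on $[0,1]$. Fix $\theta<1$, independent of $\delta$, such that $\Psi$ vanishes near $[\theta,1]$.

*Step 2: their weights.* Put

$$\pi_e=\frac{\exp(\Psi^2/2t_e)}{\int_0^1\exp(\Psi^2/2t_e)\,du},\qquad r=(\pi_e,\ \delta\,\xi_e\pi_e)_{e\in[m]} .$$

The symmetry $(\xi,\tau)\mapsto(-\xi,-\tau)$ negates $\Psi$ and $\xi_e$ and preserves $\pi_e$. Hence $\int r=\bar\rho$ and $\int\Psi\pi_e=0$. Moreover, $r\to\bar\rho$ uniformly as $\delta\to0$. For small $\delta$, Lemma 3.3 supplies $q$, and (3) gives $\mathbb E\,q(L)=\int\Psi\pi_e=0$.

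*Step 3: the reversed regression.* As a function of $u$, the product $\pi_e\,\phi_{t_e}(y-\Psi)$ is proportional to $\exp(y\Psi/t_e)$. Bayes' formula and (3) give

$$\mathbb E[b_eL\mid Y=y]=\frac{\int\phi_{t_e}(y-q(x))\,b_ex\,\phi_{s_e}(x)\,dx}{\int\phi_{t_e}(y-q(x))\,\phi_{s_e}(x)\,dx}=\delta\,\frac{\int_0^1\xi_e\exp(y\Psi/t_e)\,du}{\int_0^1\exp(y\Psi/t_e)\,du}.$$

Now $\exp(y\Psi/t_e)$ is $\exp(\delta y\xi_e)$ times a factor that does not involve $\xi_e$. The right side therefore equals $\delta\tanh(\delta y)$. This is not constant, so neither is $q$. ∎

## 4 Theoretical Analysis

The main result characterizes the universal designs.

**Theorem 4.1.** *Let $J$ be a proper subset of $[d]$. A design is universal for the models whose set of non-source nodes is $J$ if and only if it isolates every $j\in J$.*

*For $d\ge2$, a design is therefore universal for all models on $d$ nodes if and only if it isolates every node. The smallest such design has $d+1$ environments.*

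Thus the hypothesis that [1, Theorem 4.1] uses for linear models is exactly the right one for nonlinear models. Isolation forces equalities between variances. For any fixed number of environments, the designs that are universal for all models therefore form a Lebesgue null set.

Fewer environments can suffice for a particular graph, although DICD still searches over all graphs. The *height* of a DAG is the number of nodes on a longest directed path.

**Theorem 4.2.** *For every DAG $G$, the least number of environments in a design universal for the models with graph $G$ equals the height of $G$.*

*If $G$ contains the path $1\to2\to\dots\to d$, a design is universal for these models if and only if, for each $j\ge2$, two of its vectors first differ in coordinate $j$.*

Linear models behave differently.

**Theorem 4.3.** *Let $d\ge2$. A design is universal for all linear models on $d$ nodes if and only if its vectors span $\mathbb R^d$. For the linear models whose graph is the path $1\to\dots\to d$, the smallest universal design has two environments.*

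The proofs have three steps, which we state here and prove in the Appendix. The first is a sufficient condition that does not assume Gaussian noise. A *layering* of $G$ is a map $\ell:[d]\to\{1,2,\dots\}$ that equals $1$ exactly on the sources and strictly increases along edges.

**Theorem 4.4.** *Consider a model (1) with a layering $\ell$. Suppose that for each non-source $j$ there are environments $e,e'$ such that:*

*(a) $z_k^{e'}$ has the law of $z_k^e$ whenever $\ell(k)<\ell(j)$;*

*(b) $z_k^{e'}$ has the law of $z_k^e+\eta_k$ whenever $\ell(k)=\ell(j)$, where $\eta_k$ is independent of $z_k^e$ and symmetric, possibly zero, and $\eta_j$ is non-lattice.*

*Then no stable predictor uses a descendant of its target. DICD succeeds, and it still succeeds if acyclicity is removed from (2).*

Condition (b) covers an increase of a Gaussian variance. It also covers an increase of a Laplace scale from $a$ to $b$. In that case $\eta_j$ is $0$ with probability $a^2/b^2$, and otherwise Laplace with scale $b$.

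The second step shows that one useful stable edge in the wrong direction defeats DICD.

**Lemma 4.5.** *Let a model follow a design, with all variables centered in every environment. Suppose that $g(X_j)$, with $j\ne i$, is a stable predictor of $X_i$ and*

$$\sum_e\mathbb E_e\big(X_i-g(X_j)\big)^2<\sum_e\mathrm{Var}(z_i^e).$$

*If $X_i$ is replaced by $KX_i$ with $K$ large, then no minimizer of (2) has graph $G$.*

The third step embeds Theorem 3.2 in an arbitrary graph.

**Lemma 4.6.** *Let $j$ be a non-source node of $G$. Suppose that any two vectors of a design that agree on $An(j)$ also agree at $j$. Then DICD fails on some model with graph $G$ that follows the design. In this model $F_j$ is smooth and bounded, and all other mechanisms are linear.*

These counterexamples depend on the design. If the mechanisms are fixed first, the informal genericity argument of [1] reaches the right conclusion, even for nonlinear models.

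**Corollary 4.7.** *Fix mechanisms such that all variables have finite variance under every vector of Gaussian noise variances, and fix one such vector $v^1$. For almost every $v^2$, DICD succeeds on the two environments with noise variances $v^1$ and $v^2$.*

## 5 Examples

We examine two questions by exact calculation.

**RQ1: Can the hypotheses of Theorem 3.1 be dropped?** Positivity of the density cannot. Let $X_1\sim\mathcal N(0,1)$ and $X_2=10\,\mathrm{sign}(X_1)+z_2$. Let $z_2$ be uniform on $[-1,1]$ in one environment, and a sum of two independent such variables in the other. In both, $\mathbb E[X_1\mid X_2]=\mathbb E|X_1|\,\mathrm{sign}(X_2)$.

The conclusion also fails if variances move in opposite directions. Let $V\sim\mathcal N(0,I_2)$ and $U=V_1V_2$. Let $Y$ be $V$ plus independent Gaussian noise. The noise variances $(1,2)$ and $(2,1)$ both give $\mathbb E[U\mid Y]=Y_1Y_2/6$.

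**RQ2: Does Theorem 4.4 reach models outside earlier nonparametric guarantees?** Take Gaussian noise with variances $v^e$, and

$$X_1=z_1,\qquad X_2=X_1+z_2,\qquad X_3=X_1X_2+z_3 .$$

Negating $(z_1,z_2)$ negates $X_2$ and preserves $X_3$, so $\mathbb E_e[X_2\mid X_3]=0$ in every environment. However,

$$\mathbb E_e[X_2\mid X_1,X_3]=X_1+\frac{v_2^eX_1}{v_2^eX_1^2+v_3^e}\,(X_3-X_1^2).$$

The last term has the same sign in all environments, so it survives pooling.

The identification condition of Gu et al. [8, Condition 2.2] concerns each set $S$ whose addition to the parents changes the pooled regression. It requires the regression on $X_S$ to vary with $e$. Here it fails for the target $X_2$ and $S=\{3\}$, under every design. Theorem 4.4 still recovers this model from three environments.

## 6 Related Work

**Invariance in linear models.** The closest result is [1, Theorem 4.1], which supplies the notions of stable graph and single-node variance change. Earlier, Peters et al. [4] proved identifiability in linear Gaussian models under single-node interventions and under a random simultaneous noise intervention. Ghassami et al. [5] learned structure from invariant regression coefficients. Wang, Hu, Bühlmann and Guo [7] gave nearly necessary and sufficient conditions for a different linear criterion, equality of risks.

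Our span condition resembles the linear general position of Arjovsky et al. [6]. They report being unable to formulate a nonlinear analogue that holds almost everywhere. For program (2), Theorem 4.1 shows that no such condition on the variance vectors alone exists.

**Invariance in nonlinear models.** Gu et al. [8] give a statistical theory of conditional-mean invariance, assuming that the relevant conditional means change. Patel [9] makes a corresponding assumption for conditional laws. Theorem 4.4 derives the required change from the noise laws, and Theorem 3.2 shows that changing every variance need not produce it. Rosenfeld et al. [11] construct spurious nonlinear predictors that are approximately invariant, whereas ours are exactly invariant.

**Identifiability from full distributions.** Under suitable assumptions, a nonlinear causal graph is determined by one distribution [12], or by a base environment and two auxiliary ones [13, 14]. Those results use more than conditional means. Our lower bounds concern program (2) and are compatible with them.

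**Proof techniques.** The symmetrization in Theorem 3.1 is the standard Dirichlet-form argument for harmonic functions of a reversible Markov chain. Lemma 3.3 is a smooth relative of purification [15] and simultaneous transport [16]. The count $d+1$ uses the forest argument familiar from Bondy's theorem [17]. The analyticity step in Corollary 4.7 follows an idea that Kamath et al. [10] used on finite sample spaces.

## 7 Conclusion and Future Work

Over all nonlinear Gaussian additive noise models and all units, least squares on stable graphs is guaranteed to be causal exactly when each non-source variance is changed alone. For a given graph, the number of environments required is its height.

These are population results about the exact constraint in (2). They give no finite-sample rates and no guarantee for the gradient relaxation of [1]. The counterexamples use a weak effect and a change of units, so standardized data need a separate analysis. For a general fixed DAG we have found the size of the smallest universal design, but the description of all its universal designs remains open.

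## Appendix

### Proof of Theorem 4.4

*Step 1: stable predictors use no descendants.* Let $g$ be a stable predictor of $X_i$, and put $S=\mathrm{In}(g)$. Suppose that $S$ contains a descendant of $i$. Choose $j\in S$ with $\ell(j)$ maximal. Then $\ell(j)>\ell(i)$, so $j$ is not a source. Let $e,e'$ be its pair of environments.

Let $T=\{k\in S:\ell(k)=\ell(j)\}$. In environment $e$, set

$$U=X_i,\qquad W=X_{S\setminus T},\qquad Y=X_T .$$

The variables $U$, $W$ and $F_k(X)$ for $k\in T$ are functions of the noises in layers below $\ell(j)$. By (a) and (b), the law of $(X_i,X_{S\setminus T},X_T)$ in $e'$ is therefore that of $(U,W,Y+\eta_T)$. Here $\eta_T$ has independent coordinates and is independent of $(U,W,Y)$. Moreover,

$$p(y\mid w)=\mathbb E_e\Big[\prod_{k\in T}\nu_k^e\big(y_k-F_k(X)\big)\ \Big|\ W=w\Big]$$

is positive and bounded, and $W$ has a positive density. Theorem 3.1 shows that $g$ ignores $x_j$, contradicting $j\in S$.

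*Step 2: comparison of losses.* If $g$ uses no descendant of $i$, then $z_i^e$ is independent of $F_i(X)-g(X)$. Hence

$$\mathbb E_e\big(X_i-g(X)\big)^2=\mathrm{Var}(z_i^e)+\mathbb E_e\big(F_i(X)-g(X)\big)^2. \tag{5}$$

So $F_i$ is the unique best stable predictor of $X_i$, for each $i$ separately. Acyclicity of $\mathcal G(f)$ was not used. ∎

### Proof of Lemma 4.5

The rescaled variables satisfy (1) with the same graph and follow the same design. Their true mechanisms have loss at least $K^2\sum_e\mathrm{Var}(z_i^e)$.

Take $f_i=Kg(x_j)$ and $f_k=0$ for $k\ne i$. This choice is feasible, because all variables are centered. Its loss is

$$K^2\sum_e\mathbb E_e\big(X_i-g(X_j)\big)^2+\sum_e\sum_{k\ne i}\mathbb E_eX_k^2,$$

which is smaller for large $K$. The true mechanisms are the only feasible point with graph $G$, so the claim follows. ∎

### Proof of Lemma 4.6

Let $A=An(j)$ and $z_k^e\sim\mathcal N(0,v_k^e)$. Give each edge $k\to l$ a weight $w_{kl}$, and make all mechanisms except $F_j$ linear with these weights. Then

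$$L:=\sum_{k\in Pa(j)}w_{kj}X_k=\sum_{k\in A}a_kz_k ,$$

where each $a_k$ is a polynomial in the weights.

The vector $(a_k)_{k\in A}$ can take any value with nonzero entries. To see this, keep one edge from each $k\in A$ into $A\cup\{j\}$ and set the other weights to zero. The kept edges form a tree directed toward $j$, and $a_k$ is the product of the weights on the path from $k$ to $j$.

Consequently none of the following polynomials is identically zero:

$$w_{kl},\qquad a_k,\qquad \sum_{k\in A}a_k^2\,(v_k^e-v_k^{e'})\ \text{ for }v_A^e\ne v_A^{e'} .$$

Choose weights at which none vanishes, and put $s_e=\mathrm{Var}_e(L)$. If $s_e=s_{e'}$, then the two environments agree on $A$, and by hypothesis also at $j$.

Choose a source $i\in A$, and put $b_e=a_iv_i^e/s_e\ne0$ and $t_e=v_j^e$. Both are determined by $s_e$. Apply Theorem 3.2 to one environment for each distinct value of $s_e$, and define $X_j=q(L)+z_j$. The graph is exactly $G$, because $q$ is non-constant and all weights are nonzero. All variables are centered and have finite variance.

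Joint Gaussianity gives $\mathbb E_e[X_i\mid L,z_j]=b_eL$. By the tower property,

$$\mathbb E_e[X_i\mid X_j]=\delta\tanh(\delta X_j)\qquad\text{for all }e .$$

This stable predictor is not constant, so its risk in each environment is below $\mathrm{Var}_e(X_i)=v_i^e$. Lemma 4.5 completes the proof. ∎

### Proof of Theorem 4.1

*Sufficiency.* Let $\ell(k)$ be the *depth* of $k$, the number of nodes on a longest path ending at $k$. Order the pair that isolates $j$ so that $v_j^{e'}>v_j^e$. Theorem 4.4 applies with $\eta_j$ Gaussian and all other $\eta_k=0$.

*Necessity.* Given $j\in J$, arrange $J$ in a directed path ending at $j$. Add an edge from every node outside $J$ to the first node of the path. This DAG has non-source set $J$, and $An(j)=[d]\setminus\{j\}$. By Lemma 4.6, a universal design isolates $j$. For $d\ge2$, every node lies in some proper subset $J$, which gives the second equivalence.

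*The count.* A baseline and $d$ single-node changes give $d+1$ environments. Conversely, choose one isolating pair for each node, and regard these pairs as $d$ distinct edges on $\mathcal E$. They contain no cycle, since going around a cycle would change some coordinate exactly once. A forest with $d$ edges has at least $d+1$ vertices. ∎

### Proof of Theorem 4.2

Let $h$ be the height of $G$ and $\ell$ the depth.

*Upper bound.* Let $v^1$ be the all-one vector. For $2\le e\le h$, put $v_k^e=2$ if $\ell(k)=e$, and $v_k^e=1$ otherwise. For each non-source $j$, the environments $1$ and $\ell(j)$ satisfy the hypothesis of Theorem 4.4.

*Lower bound.* Take a universal design. For $B\subseteq[d]$, let $N(B)$ be the number of distinct restrictions $v_B^e$. Let $j_1\to\dots\to j_h$ be a longest path, and put $B_k=An(j_k)\cup\{j_k\}$. For $k\ge2$, Lemma 4.6 and the inclusion $B_{k-1}\subseteq An(j_k)$ give

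$$N(B_k)>N(An(j_k))\ge N(B_{k-1}).$$

Hence $|\mathcal E|\ge N(B_h)\ge h$.

*Graphs containing $1\to\dots\to d$.* Here $An(j)=[j-1]$. Necessity is Lemma 4.6, and sufficiency is Theorem 4.4 with $\ell(k)=k$. ∎

### Proof of Theorem 4.3

*Sufficiency.* Fix a linear model and its units. By Gaussianity, a stable predictor has the form $\beta^\top X_S$. It is the conditional mean under a variance vector $v$ exactly when

$$\mathrm{Cov}_v(X_i-\beta^\top X_S,\ X_S)=0 .$$

These equations are linear and homogeneous in $v$. If the design spans $\mathbb R^d$, they hold for every positive $v$. The predictor is then stable under a design that isolates every node, so it uses no descendant of $i$ by Theorem 4.4. Equation (5) shows that DICD succeeds.

*Necessity.* Suppose that $n\ne0$ is orthogonal to every $v^e$. Scale it so that $n_j=1$ for some $j$, and pick $i\ne j$. For large $\alpha$, let $\beta=\alpha/(\alpha^2-n_i)$. With $z_k^e\sim\mathcal N(0,v_k^e)$, define

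$$X_k=z_k\ \ (k\ne i,j),\qquad X_i=\beta\sum_{k\ne j}\Big(\alpha-\frac{n_k}{\alpha}\Big)z_k,\qquad X_j=z_j+\alpha\sum_{k\ne j}z_k .$$

The coefficient of $z_i$ in $X_i$ is $1$. So this is a linear SEM whose causal order ends with $i,j$. We have

$$X_i-\beta X_j=-\beta\Big(z_j+\frac1\alpha\sum_{k\ne j}n_kz_k\Big).$$

Its covariance with $X_j$ is $-\beta\langle n,v^e\rangle=0$, so $\beta X_j$ is a stable predictor of $X_i$. Its risk tends to $0$ as $\alpha\to\infty$, and Lemma 4.5 applies.

*Paths.* With one environment, the regression of $X_1$ on $X_2$ is stable and non-constant, so Lemma 4.5 excludes universality.

Now take two environments with $r_k=v_k^2/v_k^1$ strictly increasing in $k$. Suppose that a stable predictor of $X_i$ uses a set $S$ containing an index above $i$. Let $b$ be the least such index. Let $a$ be the greatest index of $S$ below $i$, with $a=0$ and $X_0=0$ if there is none. By the Markov property, the predictor equals $\mathbb E_e[X_i\mid X_a,X_b]$.

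Put $A_e=\mathrm{Var}_e(X_i\mid X_a)$ and $B_e=\mathrm{Var}_e(X_b\mid X_i)$. Let $w\ne0$ be the product of the weights from $i$ to $b$. The coefficient of $X_b$ is $wA_e/(w^2A_e+B_e)$, so stability forces $A_2/A_1=B_2/B_1$.

However, $A_e$ is a fixed positive combination of the $v_k^e$ with $a<k\le i$, and $B_e$ is a fixed positive combination of those with $i<k\le b$. Hence

$$A_2/A_1\le r_i<r_{i+1}\le B_2/B_1 ,$$

a contradiction. So no stable predictor uses a descendant, and (5) completes the proof. ∎

### Proof of Corollary 4.7

Fix $i$ and a set $S\not\ni i$ containing a descendant of $i$. Let $g$ be the regression function of $X_i$ on $X_S$ under $v^1$, and suppose that $\mathrm{In}(g)=S$. Apply Theorem 4.4 to the design $\{v^1,v^1+\mathbf 1_1,\dots,v^1+\mathbf 1_d\}$. It yields a vector $v^*$ whose regression function $g^*$ on $X_S$ differs from $g$.

Let $\psi=\mathrm{sign}(g^*-g)$ on $\{|g|\le n\}$ and $\psi=0$ elsewhere, and define

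$$D(v)=\mathbb E_v\big[(X_i-g(X))\,\psi(X_S)\big].$$

For large $n$ we have $D(v^*)>0$.

Write $D$ as an integral over the noise. It is $\prod_k(2\pi v_k)^{-1/2}$ times a Laplace transform in the variables $1/(2v_k)$, absolutely convergent on $(0,\infty)^d$. Hence $D$ is real analytic and not identically zero, so its zero set is null. Stability of $g$ under $v^1$ and $v^2$ requires $D(v^2)=0$.

There are finitely many pairs $(i,S)$. For almost every $v^2$, no stable predictor uses a descendant, and (5) shows that DICD succeeds. ∎
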